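\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,times,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{A converse to the lasso--Dijkstra correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Taghvaei and Georgiou showed that least angle regression (LARS), applied to the lasso form of a shortest path problem, never discards a variable and thereby reproduces the bi-directional Dijkstra algorithm. We prove a converse. Call a matrix label-setting if, for all positive weights and with any of its columns as the response, no variable leaves the lasso path. We show that an indecomposable label-setting matrix is, up to row operations and scaling or repetition of columns, either the incidence matrix of a graph or the matrix of a weighted median problem. Both cases occur. For a 3-connected graph the loss is forced as well: it must be a weighted sum of the squared imbalances at the vertices. For a single response, we show that the only totally unimodular problems with this property are shortest path problems, and we list the optimal transport problems that have it under some quadratic loss.
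\end{abstract}

\section{Introduction}

Dijkstra's algorithm~\cite{dijkstra} and its bi-directional version~\cite{nicholson} are label-setting methods: an edge that enters the search tree is never taken out. Homotopy methods for the lasso~\cite{tibshirani,efron} usually behave differently. Variables leave the active set as well as join it, and the number of steps can be exponential~\cite{mairal}. The shortest path problem can be written as a lasso~\cite{chin,dong}, and Dong, Taghvaei and Georgiou~\cite{dong,dong2} discovered that for this lasso no variable ever leaves. The LARS algorithm then grows two shortest path trees until they meet. Since LARS is defined for every matrix, one may hope to obtain Dijkstra-type algorithms for many other $l_1$ problems in the same way, perhaps after a good choice of the quadratic loss. This paper determines how far that is possible. The question is analogous to the one answered for the greedy algorithm by the Rado--Edmonds theorem~\cite{edmonds}. There are two main contributions.

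(i) We classify the real matrices for which, under some quadratic loss, no variable leaves the lasso path whatever the weights and whichever column is the response (Theorem~\ref{thm:main} and Corollary~\ref{cor:matrices}). No sparsity or integrality is assumed. The indecomposable ones form two families: incidence matrices of graphs, and matrices for which the $l_1$ problem is a weighted median. For a 3-connected graph we also determine the admissible losses. They are the loss of~\cite{dong} with weights on the vertices. Thus the absence of removals, taken alone, recovers both the graph and the formulation of~\cite{dong}.

(ii) We treat a single fixed response in the two settings closest to shortest paths. A totally unimodular problem has a lasso formulation without removals only if it is a shortest path problem (Theorem~\ref{thm:TU}). In particular, the minimum $s$--$t$ cut problem has one exactly when the graph, with the edge $st$ added, is planar. For optimal transport on graphs we list all demand vectors that have one (Theorem~\ref{thm:transport}).

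Earlier conditions that exclude removals fix the weights. The positive cone condition of Efron et al.~\cite{efron} and its relatives~\cite{hastie,duan} are inequalities on inverse Gram matrices that cover all responses, and the $k$-step property of Donoho and Tsaig~\cite{donoho} covers very sparse signals. We know of no earlier converse to~\cite{dong}. Our proofs use Tutte's excluded minors for graphic matroids~\cite{tutte}. They also use pairs of columns whose relative sign varies from one circuit to another, a notion studied by Duffin~\cite{duffin}, Seymour~\cite{seymour86}, and Cordovil and Duchet~\cite{cordovil}. The two families of vectors that emerge are classical in geometry. They are edge vectors of orthocentric simplices~\cite{hajja}, and the Napier cycles attached to orthoschemes and frieze patterns~\cite{coxeter,imhof}.

Section~\ref{sec:prelim} collects definitions and the results we quote. Section~\ref{sec:path} eliminates the weights from the problem. Section~\ref{sec:families} presents the two families, and Section~\ref{sec:class} proves that there are no others. Section~\ref{sec:single} deals with a single response.

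\section{Preliminaries}\label{sec:prelim}

\subsection{Dictionaries and the lasso}

A \emph{dictionary} is a finite family $A=(a_e)_{e\in E}$ of vectors, called columns, in a Euclidean space. Given a response $y$ and weights $w_e>0$, the lasso is
\begin{equation}\label{eq:lasso}
\min_{x\in\R^E}\ \frac12\|y-Ax\|^2+\lambda\sum_{e\in E}w_e|x_e|,\qquad \lambda>0 .
\end{equation}
The inner product is part of the data, and choosing it is the same as choosing a positive definite quadratic loss. The formulation in~\cite{dong} takes for $A$ the oriented incidence matrix $D$ of a graph, with $y=\mathbf 1_s-\mathbf 1_t$, the standard inner product, and variables $\beta_e=w_ex_e$.

\begin{definition}
The pair $(A,y)$ is \emph{label-setting} if, for all weights, one can choose minimizers $x(\lambda)$ of~\eqref{eq:lasso} such that
\[
x_e(\lambda)\neq0\ \text{ and }\ 0<\lambda'<\lambda\quad\Longrightarrow\quad x_e(\lambda')\,x_e(\lambda)>0 .
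\]
The dictionary $A$ is \emph{label-setting} if $(A,a_e)$ is label-setting for every $e\in E$.
\end{definition}

The vectors $\mathbf 1_s-\mathbf 1_t$ are, up to sign, the columns of the incidence matrix of the complete graph. Apart from ties, the no-crossing theorem of~\cite{dong,dong2} therefore says that this matrix is label-setting.

For $S\subseteq E$, let $\spn S$ be the span of the corresponding columns and let $\pi_S$ be the orthogonal projection onto $(\spn S)^\perp$. Write $\ip uv_S=\ip{\pi_Su}{\pi_Sv}$ and $\|u\|_S=\|\pi_Su\|$. For a single nonzero column $a_c$,
\begin{equation}\label{eq:schur}
\ip uv_c=\ip uv-\frac{\ip u{a_c}\ip v{a_c}}{\|a_c\|^2}.
\end{equation}
Two dictionaries are \emph{equivalent} if they differ by relabeling, by multiplying columns by nonzero scalars, and by a linear isomorphism between their spans. They are \emph{congruent} if the isomorphism can be taken to be an isometry.

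\subsection{Matroid notation and definitions}

We follow~\cite{oxley}. The matroid of $A$ records which sets of columns are independent. A \emph{circuit vector} is a nonzero solution of $Ax=0$ with minimal support. The dictionary is \emph{simple} if it has no zero or parallel columns. It is \emph{connected} if $E$ cannot be split into two nonempty parts whose spans meet only in $0$. The \emph{contraction} $A/S$ is the dictionary $(\pi_Sa_e)_{e\notin S}$, and a \emph{minor} is obtained by contracting and deleting columns. These operations represent the matroid operations with the same names. The matroid of $m$ vectors in general position in $\R^r$ is denoted by $U_{r,m}$.

\begin{definition}
Two columns $e\ne f$ are \emph{opposed} if there are circuit vectors $x,x'$ with $x_ex_f>0$ and $x'_ex'_f<0$.
\end{definition}

A connected graph $K$ with incidence matrix $D$ gives two kinds of dictionaries. The first has columns $p_u-p_v$ for the edges $uv$, where the points $p_v$ are affinely independent. It is equivalent to $D$, its circuit vectors are the multiples of signed cycles, and its matroid is called \emph{graphic}. The second is a \emph{cut dictionary}, whose linear relations are generated by
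\begin{equation}\label{eq:cutrel}
\sum_e D_{ve}\,a_e=0\qquad\text{for the vertices $v$ of $K$}.
\end{equation}
Its matroid is $M^*(K)$. Its circuit vectors are the multiples of signed \emph{bonds}, that is, cuts with both sides connected. Contracting one of its columns deletes the corresponding edge of $K$.

\subsection{Results from matroid theory}

A real dictionary is \emph{regular} if it has no $U_{2,4}$ minor. The columns of a totally unimodular matrix form a regular dictionary. The first two facts below can be found in~\cite{oxley}. In the first, the Fano matroid and its dual are omitted because they have no real representation.

\begin{lemma}[Tutte~\cite{tutte}]\label{lem:tutte}
The matroid of a regular dictionary is graphic if and only if it has no minor $M^*(K_5)$ or $M^*(K_{3,3})$.
\end{lemma}

\begin{lemma}[Brylawski and Lucas~\cite{brylawski}]\label{lem:unique}
Two regular dictionaries with the same matroid are equivalent.
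\end{lemma}

Let $K'_{3,3}$ be $K_{3,3}$ with one edge added between two vertices of the same side. The following refinement is needed only for Theorem~\ref{thm:TU}. A derivation is included in the Appendix.

\begin{lemma}[Seymour~\cite{seymour77}]\label{lem:rounded}
Let $M$ be a connected regular matroid that is not graphic, and let $o$ be an element of $M$. Then $o$ belongs to a minor $M^*(K_5)$ or $M^*(K_{3,3})$, or it is the added edge in a minor $M^*(K'_{3,3})$.
\end{lemma}

\section{Solution path and sign reversals}\label{sec:path}

\subsection{KKT conditions}

Put $\tau=1/\lambda$, $\xi=\tau x$ and $\varphi=\tau y-A\xi$. Then $x$ solves~\eqref{eq:lasso} if and only if
\begin{equation}\label{eq:kkt}
|\ip{a_e}\varphi|\le w_e\ \text{ for all } e,\qquad \ip{a_e}\varphi=w_e\sign\xi_e\ \text{ whenever }\xi_e\ne0 .
\end{equation}
For an independent set $S$, let $\beta^S$ be the vector of least squares coefficients of $y$ on $S$. Thus $y-A\beta^S=\pi_Sy$ and
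\begin{equation}\label{eq:coef}
\beta^S_e=\frac{\ip y{a_e}_{S-e}}{\|a_e\|^2_{S-e}},\qquad e\in S .
\end{equation}
A \emph{chain} is a sequence $e_1,\dots,e_k$ such that, with $S_i=\{e_1,\dots,e_i\}$ and $S_0=\emptyset$, all the signs $\sigma_i=\sign\ip y{a_{e_i}}_{S_{i-1}}$ are nonzero. The sets $S_i$ are then independent. A chain and times $0=\tau_0\le\tau_1\le\dots\le\tau_k<\tau_{k+1}=\infty$ define a continuous trajectory by $\xi(0)=0$ and
\begin{equation}\label{eq:traj}
\frac{d\xi}{d\tau}=\beta^{S_i},\qquad \frac{d\varphi}{d\tau}=\pi_{S_i}y\qquad\text{on }(\tau_i,\tau_{i+1}).
\end{equation}
Along it, $\ip{a_{e_i}}\varphi$ is constant for $\tau\ge\tau_i$. This is the LARS trajectory with joining steps only.

\subsection{A criterion without weights}

\begin{theorem}\label{thm:criterion}
The pair $(A,y)$ is label-setting if and only if
\begin{equation}\label{eq:stable}
\ip y{a_e}_S\,\ip y{a_e}_T\ge0\qquad\text{for all } e\in E \text{ and } S\subseteq T\subseteq E .
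\end{equation}
If~\eqref{eq:stable} holds, at most $\operatorname{rank}A$ joining steps produce a whole solution path. If it fails, there are weights and two values of $\lambda$ at which the minimizers are unique and some coordinate takes strictly opposite signs.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:stable} and fix the weights. We build a chain and its times inductively. Given $S_i$ and $\tau_i$, stop if $\pi_{S_i}y$ is orthogonal to all columns. Otherwise follow~\eqref{eq:traj} until the last time $\tau_{i+1}\ge\tau_i$ at which the inequalities in~\eqref{eq:kkt} hold, and let $e_{i+1}$ index an inequality that is about to fail. This extends the chain, and $\ip{a_{e_{i+1}}}\varphi=\sigma_{i+1}w_{e_{i+1}}$ from then on. For $j\le i$ we have $S_{j-1}\subseteq S_i-e_j$, so~\eqref{eq:coef} and~\eqref{eq:stable} give $\sigma_j\beta^{S_i}_{e_j}\ge0$. Hence each $\sigma_j\xi_{e_j}$ is zero until time $\tau_j$ and nondecreasing afterwards. The trajectory therefore satisfies~\eqref{eq:kkt}, and no variable leaves.

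Now suppose that $\ip y{a_e}_S$ and $\ip y{a_e}_T$ have strictly opposite signs, with $S\subseteq T$. Form a chain by appending elements of $S$ for as long as possible. The residual is then $\pi_Sy$, so $e$ can be appended, with sign $\sign\ip y{a_e}_S$. Next append elements of $T$ for as long as possible. The final residual $y-A\beta^{S_k}$ is orthogonal to $\spn(T+e)$. Pairing it with $\pi_Ta_e$ gives $\beta^{S_k}_e\|a_e\|_T^2=\ip y{a_e}_T$. Thus there is a chain with
\[
\sigma_j\beta_{e_j}^{S_k}<0\quad\text{for some }j .
\]
Take a shortest such chain. By~\eqref{eq:coef}, $j<k$.

The function $\sigma_i\ip{a_{e_i}}\varphi$ has positive slope on $(\tau_{i-1},\tau_i)$. We can therefore choose $0<\tau_1<\dots<\tau_k$ successively so that its value at $\tau_i$ is positive and is the maximum of $|\ip{a_{e_i}}\varphi|$ on $[0,\tau_i]$. Let $w_{e_i}$ be this value. Consider the lasso on the independent set $S_k$, whose minimizers are unique. By minimality of the chain, the trajectory satisfies~\eqref{eq:kkt} up to time $\tau_k$, and $\sigma_jx_{e_j}>0$ at $\lambda_1=1/\tau_k$. As $\lambda\to0$ the minimizer tends to $\beta^{S_k}$, so $\sigma_jx_{e_j}<0$ at some $\lambda_2<\lambda_1$. Finally, give every other column $f$ a weight larger than $\|a_f\|\|y\|/\lambda_2$. Every minimizer has $\|y-Ax\|\le\|y\|$, so~\eqref{eq:kkt} forces $x_f=0$ for $\lambda\ge\lambda_2$.
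\end{proof}

In statistical terms, \eqref{eq:stable} excludes Simpson's paradox: adjusting for more variables never reverses the sign of a partial correlation with the response. Note that~\eqref{eq:stable} is unaffected by scaling columns, by adding zero or parallel columns, and by adding $y$ itself as a column.

\begin{lemma}\label{lem:basic}
Let $(A,a_o)$ be label-setting, where $o\in E$, and let $e\neq o$.
\begin{itemize}
\item[(i)] Every minor that retains $o$ is label-setting, with its column $o$ as the response.
\item[(ii)] Every circuit vector satisfies $x_ox_e\ip{a_o}{a_e}\le0$. In particular, if $o$ and $e$ are opposed, then $a_o\perp a_e$.
\item[(iii)] If $o$ and $e$ are opposed in $A/c$, then $\ip{a_o}{a_c}\ip{a_e}{a_c}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities~\eqref{eq:stable} for a minor are among those for $A$, which proves (i). For (ii), suppose that $o$ and $e$ lie in the support $C$ of $x$, and put $T=C-o-e$. Then $x_o\pi_Ta_o=-x_e\pi_Ta_e\ne0$, so $x_ox_e\ip{a_o}{a_e}_T<0$. Apply~\eqref{eq:stable} with $S=\emptyset$. For (iii), circuit vectors of $A/c$ extend to circuit vectors of $A$. Hence both $\ip{a_o}{a_e}_c$ and $\ip{a_o}{a_e}$ vanish by (i) and (ii), and the claim follows from~\eqref{eq:schur}.
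\end{proof}

\begin{remark}
Some restriction on the responses is needed. If $a$ and $b$ are nonparallel columns with $\ip ab>0$, then $y=b-\varepsilon a$ violates~\eqref{eq:stable} for small $\varepsilon>0$. So a simple dictionary that is label-setting for all responses is orthogonal.
\end{remark}

\begin{remark}
Smooth non-quadratic losses produce no further matrices, if all multiples of the response are allowed. Let $\ell$ be convex with $\ell(r)=\frac12\|r\|^2+o(\|r\|^2)$, and suppose that~\eqref{eq:stable} fails for this norm. Use the loss $\ell$, replace $(y,x,\lambda)$ by $(\varepsilon y,\varepsilon x,\varepsilon\lambda)$, and divide the objective by $\varepsilon^2$. As $\varepsilon\to0$ these convex functions converge to the objective of~\eqref{eq:lasso}. Their minimizers converge to the two unique minimizers in Theorem~\ref{thm:criterion}, so a coordinate changes sign when $\varepsilon$ is small.
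\end{remark}

\section{Two families of label-setting dictionaries}\label{sec:families}

\subsection{Shortest paths}

Let $G=(V,E)$ be a graph, and let $(q_v)_{v\in V}$ be pairwise orthogonal vectors, at most one of which is zero. The corresponding \emph{network dictionary} has columns $q_u-q_v$ for $uv\in E$. It is the incidence matrix with the loss
\begin{equation}\label{eq:netloss}
\frac12\sum_{v\in V}\mu_v\,(y-Dx)_v^2,\qquad \mu_v=\|q_v\|^2 .
\end{equation}
For $\mu\equiv1$ and unique shortest paths, the next lemma is due to~\cite{dong,dong2}.

\begin{lemma}\label{lem:network}
A network dictionary is label-setting for every response $q_s-q_t$.
\end{lemma}

\begin{proof}
For each component $Z$ of $(V,S)$, the vectors $\pi_Sq_v$ with $v\in Z$ have a common value $q_Z\in\spn\{q_v:v\in Z\}$. The vectors $q_Z$ are pairwise orthogonal. Put $\psi_S(v)=\ip{q_s-q_t}{q_v}_S$. If $s$ and $t$ lie in the same component, then $\psi_S=0$. Otherwise $\psi_S$ equals $\|q_X\|^2$ on the component $X$ of $s$, equals $-\|q_Y\|^2$ on the component $Y$ of $t$, and vanishes elsewhere. Thus $\psi_S(u)>\psi_S(v)$ implies $u\in X$ or $v\in Y$. For $T\supseteq S$, either $u$ maximizes $\psi_T$ or $v$ minimizes it. So $\psi_T(u)\ge\psi_T(v)$, which is~\eqref{eq:stable}.
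\end{proof}

\subsection{Weighted medians}

Let $q_1,\dots,q_r$ be nonzero and pairwise orthogonal, with $r\ge2$, and put $q_0=q_{r+1}=0$. The corresponding \emph{median dictionary} has the $r+2$ columns
\begin{equation}\label{eq:median}
a_0=\sum_{j=1}^r\frac{q_j}{\|q_j\|^2},\qquad a_j=q_j-q_{j-1}\quad(1\le j\le r+1).
\end{equation}
Place the indices $0,\dots,r+1$ on a circle. Columns that are not neighbors on the circle are orthogonal. With $\theta_j=\sum_{i=j}^r\|q_i\|^{-2}$, the linear relations are generated by
\begin{equation}\label{eq:medrel}
\sum_{j=1}^{r+1}a_j=0,\qquad a_0=\sum_{j=1}^{r+1}\theta_ja_j,\qquad\text{where }\theta_1>\dots>\theta_{r+1}.
\end{equation}
A nonzero relation has at most one zero coefficient, so the matroid is $U_{r,r+2}$. The representations of $a_0$ by the other columns are $x_j=\theta_j-z$ with $z\in\R$. The underlying $l_1$ problem is therefore the weighted median problem $\min_z\sum_jw_j|\theta_j-z|$. LARS solves it by moving inwards from the two ends of the sorted list.

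\begin{lemma}\label{lem:median}
A median dictionary is label-setting.
\end{lemma}

\begin{proof}
Let $i\ne j$ and $S\subseteq T$, and suppose that $\ip{a_i}{a_j}_S$ and $\ip{a_i}{a_j}_T$ are both nonzero. In particular $i,j\notin T$. Let $P$ and $P'$ be the two open arcs between $i$ and $j$. If $S$ missed an index in each arc, then $S+i+j$ would split into two mutually orthogonal parts separating $i$ from $j$, and $\ip{a_i}{a_j}_S$ would vanish. So we may assume $P\subseteq S$. Since any $r$ columns span the space, $T$ misses some $k\in P'$. Hence $T$ splits into three mutually orthogonal parts: $P$, the part of $T\cap P'$ between $i$ and $k$, and the part between $k$ and $j$. The second is orthogonal to $a_j$ and the third to $a_i$. Therefore $\ip{a_i}{a_j}_T=\ip{a_i}{a_j}_P$. The same holds for $S$, so the two numbers are equal.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $A$ have matroid $U_{r,r+2}$ with $r\ge2$. Then $A$ is equivalent to a median dictionary, and columns that are not neighbors on the circle are opposed. If $A$ is label-setting, it is congruent to a median dictionary.
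\end{lemma}

\begin{proof}
Scale $r+1$ of the columns so that they sum to zero, and write the remaining one as $a_0=\sum\theta_ja_j$. By general position the $\theta_j$ are distinct, so~\eqref{eq:medrel} holds after reordering. The vectors $q_j=a_1+\dots+a_j$, $1\le j\le r$, form a basis of the span, and $a_0=\sum_j(\theta_j-\theta_{j+1})q_j$. Declaring them orthogonal with $\|q_j\|^{-2}=\theta_j-\theta_{j+1}$ gives~\eqref{eq:median}.

The circuit relations are $\sum_{j\geq1}a_j=0$ and, for $1\le k\le r+1$,
\[
\sum_{j\geq1}(\theta_j-\theta_k)a_j-a_0=0 .
\]
If $1\le i<k<j$, the relation $\sum a_j=0$ and the $k$-th relation show that $i$ and $j$ are opposed. If $2\le j\le r$, the relations with $k=j\pm1$ show that $0$ and $j$ are opposed.

Suppose that $A$ is label-setting in its given inner product. All these pairs are then orthogonal by Lemma~\ref{lem:basic}(ii). For $i<j$ it follows that $q_i=a_1+\dots+a_i$ is orthogonal to $q_j=-(a_{j+1}+\dots+a_{r+1})$. Also, $\ip{a_0}{q_j}$ does not depend on $j$. Hence $a_0$ is a nonzero multiple of $\sum_jq_j/\|q_j\|^2$.
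\end{proof}

\section{Classification of label-setting dictionaries}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $A$ be a simple, connected, label-setting dictionary. Then either $A$ is congruent to a median dictionary, or $A$ is equivalent to the incidence matrix of a graph $G$. In the second case, if $G$ is 3-connected, then $A$ is congruent to a network dictionary of $G$. Conversely, all median and network dictionaries are label-setting.
\end{theorem}

\begin{corollary}\label{cor:matrices}
A real matrix without zero or parallel columns is label-setting for some positive definite quadratic loss if and only if each connected component of its matroid is graphic or is $U_{r,r+2}$ for some $r\geq2$.
\end{corollary}

The corollary follows from the theorem and Lemmas~\ref{lem:unique} and~\ref{lem:uniform}. Indeed, the components are minors, and their spans are independent and can be declared orthogonal. The converse part of the theorem was proved in Section~\ref{sec:families}. By Lemma~\ref{lem:uniform}, it remains to prove three statements.
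\begin{itemize}
\item[(a)] If $A$ is not regular, its matroid is $U_{r,r+2}$ with $r\geq 2$.
\item[(b)] If $A$ is regular, it is equivalent to an incidence matrix.
\item[(c)] If that graph is 3-connected, the loss has the form~\eqref{eq:netloss}.
\end{itemize}

\subsection{Excluded minors}

Let $R_5$ be the matroid obtained from $U_{2,4}$ by replacing one element with two elements in series.

\begin{lemma}\label{lem:small}
No label-setting dictionary has matroid $U_{2,5}$ or $R_5$.
\end{lemma}

\begin{proof}
Suppose that five pairwise nonparallel vectors in a plane are label-setting. By Lemma~\ref{lem:uniform}, any four of them form two orthogonal pairs. If $a\perp a'$, $b\perp b'$ and $c$ is the fifth vector, then the set $\{a,a',b,c\}$ forces $c\perp b$. So $c$ is parallel to $b'$, a contradiction.

A dictionary with matroid $R_5$ consists of three columns $b,c,d$ spanning a plane $\Pi$ and two columns $a',a''$ outside $\Pi$. After scaling, $a=a'+a''$ lies in $\Pi$, and $(a,b,c,d)$ has matroid $U_{2,4}$. By Lemma~\ref{lem:uniform} we may assume that $a,c$ are opposed and that $b,d$ are opposed. Substituting $a'+a''$ for $a$ in the circuit relations shows that $a'$ and $c$ are opposed, so $a'\perp c$. The columns $b,d$ remain opposed when $a'$ is contracted. By Lemma~\ref{lem:basic}(iii), $a'$ is orthogonal to $b$ or to $d$. Hence $a'\perp\Pi$. In the same way $a''\perp\Pi$. This contradicts $0\ne a'+a''\in\Pi$.
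\end{proof}

The next lemma uses only one response.

\begin{lemma}\label{lem:cuts}
Let $st$ be an edge of $K=K_{3,3}$ or of $K=K_5$, or the added edge of $K=K'_{3,3}$. Let $A$ be a cut dictionary of $K$, with any inner product. Then $(A,a_{st})$ is not label-setting.
\end{lemma}

\begin{proof}
Suppose that it is, and put $f_e=\ip{a_{st}}{a_e}$. By~\eqref{eq:cutrel}, $f$ is a circulation on $K$, and $f_{st}>0$. Call an edge \emph{inner} if it avoids $s$ and $t$. An inner edge $uv$ is opposed to $st$ if one bond separates $\{s,u\}$ from $\{t,v\}$ and another separates $\{s,v\}$ from $\{t,u\}$. In that case $f_{uv}=0$. We specify a bond by its side containing $s$.

Let $K=K_{3,3}$, with sides $\{s,u,u'\}$ and $\{t,v,v'\}$. The bonds $\{s,v,v'\}$ and $\{s,v',u\}$ show that $f_{uv}=0$. By symmetry $f$ vanishes on all inner edges. The first of these bonds consists of $st$ and inner edges, so $f_{st}=0$, a contradiction.

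In the other two cases, $s$ and $t$ have three common neighbors $1,2,3$. If $K=K_5$, let $e_2,e_3$ be the edges $12,13$. If $K=K'_{3,3}$, let $z$ be the remaining vertex and let $e_2,e_3$ be the edges $z2,z3$. The edge $e_2$ is opposed to $st$ even after the edge $s1$ is deleted from $K$. This is shown by the bonds $\{s,2\}$ and $\{s,3,1\}$ for $K_5$, and by the bonds $\{s,2\}$ and $\{s,3,z,1\}$ for $K'_{3,3}$. By symmetry the same holds for $e_3$, and with $t1$ deleted in place of $s1$.

In particular, again by symmetry, $f$ vanishes on all inner edges. Since $f_{st}\ne0$, we may number the common neighbors so that $f_{s1}$ and $f_{t1}$ are nonzero. Lemma~\ref{lem:basic}(iii) now shows that $a_{s1}$ and $a_{t1}$ are orthogonal to $a_{e_2}$ and $a_{e_3}$. But $\{s1,t1,e_2,e_3\}$ is a bond, with one side $\{1\}$ or $\{1,z\}$. Its circuit relation puts a nonzero vector in both $\spn\{s1,t1\}$ and $\spn\{e_2,e_3\}$, a contradiction.
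\end{proof}

\subsection{The matrix}

\begin{proof}[Proof of (a)]
Let $M$ be the matroid of $A$. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:small}, it has no minor $U_{2,5}$ or $R_5$. Choose an independent set $S$ and a four-element set $F$ that is $U_{2,4}$ in $M/S$. Let $X$ be the union of the circuits contained in $S\cup F$. The dual of $M|X$ has rank two, has no loops, and has at least four parallel classes. If one of these classes had two elements, $M$ would have an $R_5$ minor. Hence $M|X=U_{k-2,k}$ for some $k\ge4$.

Suppose that $X\ne E$. Since $A$ is connected, there is a minimal set $Z\subseteq E\setminus X$ whose span meets $\spn X$ nontrivially. By minimality, $Z$ is independent, and the intersection is spanned by a single vector $z=\sum_{e\in Z}c_ea_e$ with all $c_e\ne0$.

If $z$ is parallel to a column $f\in X$, then $|Z|\ge2$ because $A$ is simple. The restriction of $M$ to $(X-f)\cup Z$ is then $U_{k-2,k}$ with $f$ replaced by the series class $Z$. It has an $R_5$ minor, which is excluded.

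So $z$ is parallel to no column of $X$. Contracting all but one element of $Z$ gives a simple minor of rank $k-2$ that consists of $U_{k-2,k}$ and one further element. Take a minor of this kind with $k\ge4$ as small as possible, and again denote its elements by $X+z$. If $k=4$ it is $U_{2,5}$, so $k\ge5$. By minimality, contracting any $f\in X$ destroys simplicity. Hence $z\in\spn\{f,f'\}$ for some $f'\in X-f$. Any three elements of $X$ are independent, so $f'$ is unique, and the pairs $\{f,f'\}$ partition $X$. Thus $k$ is even and $k\ge6$. Two of these pairs span at most three dimensions, since both planes contain $z$. But any four elements of $U_{k-2,k}$ are independent when $k\ge6$. This contradiction shows that $X=E$.
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem:unique}, a minor with matroid $M^*(K_5)$ or $M^*(K_{3,3})$ is a cut dictionary up to scaling of its columns. Lemmas~\ref{lem:basic}(i) and~\ref{lem:cuts} exclude such a minor. So the matroid of $A$ is graphic by Lemma~\ref{lem:tutte}, and $A$ is equivalent to an incidence matrix by Lemma~\ref{lem:unique}.
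\end{proof}

\subsection{The loss}

\begin{proof}[Proof of (c)]
After scaling, the columns are $p_u-p_v$ for the edges $uv$ of $G$, where the points $p_v$ are affinely independent. Lemma~\ref{lem:basic} gives two facts.
\begin{itemize}
\item[(C)] If the edges of a cycle are oriented along the cycle, their vectors have pairwise nonpositive inner products.
\item[(M)] Let $st$ be an edge, and let $S$ be a set of edges that does not connect $s$ to $t$. Then $\psi_S(v)=\ip{p_s-p_t}{p_v}_S$ is nonincreasing along every path from $s$ to $t$ in $G/S$.
\end{itemize}
Here (M) is (C) applied in $A/S$. We show by induction on $|V|$ that there are real numbers $\mu_v$ with
\begin{equation}\label{eq:form}
\Big\|\sum_vr_vp_v\Big\|^2=\sum_v\mu_vr_v^2\qquad\text{whenever }\sum_vr_v=0 .
\end{equation}
This suffices. Indeed, (C) applied to the two edges at $v$ of a cycle through $v$ gives $\mu_v\ge0$, and $\mu_u+\mu_v=\|p_u-p_v\|^2>0$ for all $u\ne v$.

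If $|V|=4$, then $G=K_4$. Disjoint edges are opposed and hence orthogonal. Therefore $\ip{p_u-p_v}{p_{u'}-p_v}$ has the same value $\mu_v$ for all pairs $u\ne u'$ in $V-v$. It follows that $\|p_u-p_v\|^2=\mu_u+\mu_v$, which implies~\eqref{eq:form}.

Let $|V|\ge5$. A 3-connected graph with at least five vertices has an edge $c=st$ whose contraction is 3-connected~\cite[Sec.~3.2]{diestel}. Then $G_0=G-s-t$ is 2-connected, and each of $s,t$ has at least two neighbors in $G_0$. Put $y=p_s-p_t$, normalize $\|y\|=1$, and write $\psi=\psi_\emptyset$. The induction hypothesis for $A/c$ gives, for $\sum_v r_v=0$,
\begin{align}
\Big\|\sum_vr_vp_v\Big\|_c^2&=\sum_{v\in G_0}\mu_vr_v^2+\mu_c(r_s+r_t)^2,\label{eq:ind}\\
\Big\|\sum_vr_vp_v\Big\|^2&=\Big\|\sum_vr_vp_v\Big\|_c^2+\Big(\sum_vr_v\psi(v)\Big)^2.\label{eq:lift}
\end{align}

\emph{Step 1: the neighbors of $s$ and $t$.} Let $\psi^+$ and $\psi^-$ be the maximum and minimum of $\psi$ on $G_0$. In a 2-connected graph, two distinct vertices can be joined by a path through any prescribed vertex. Given a neighbor $u\in G_0$ of $s$, choose a neighbor of $t$ in $G_0-u$ and join the two through a maximizer of $\psi$. By (M), $\psi(u)=\psi^+$. Likewise $\psi=\psi^-$ at every neighbor of $t$ in $G_0$. By Menger's theorem, $G_0$ contains disjoint paths $P$ from $u$ to $v$ and $P'$ from $u'$ to $v'$, possibly trivial, where $u,u'$ are neighbors of $s$ and $v,v'$ are neighbors of $t$.

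\emph{Step 2: $\psi$ is constant on $G_0$.} Suppose that $\psi^+>\psi^-$, so that $u\ne v$. Take a path in $G_0$ from $u$ to $v$ through $u'$. By (M), $\psi=\psi^+$ on its segment from $u$ to $u'$. This segment contains a path $R^+$ from $P$ to a vertex $z^+\in P'$ with no interior vertex on $P\cup P'$, and $\psi(z^+)=\psi^+$. In the same way there is such a path $R^-$ from $P$ to a vertex $z^-\in P'$ with $\psi(z^-)=\psi^-$.

Contract $P$ to a vertex $h$, which is adjacent to both $s$ and $t$. One $s$--$t$ path in $G/P$ goes from $s$ to $h$, along $R^+$ to $z^+$, and along $P'$ towards $t$. Another goes from $s$ along $P'$ to $z^-$, along $R^-$ to $h$, and then to $t$. By (M),
\begin{equation}\label{eq:order}
\psi_P(z^+)\le\psi_P(h)\le\psi_P(z^-).
\end{equation}
On the other hand, $p_{z^+}-p_{z^-}=b+(\psi^+-\psi^-)y$, where $b=\pi_c(p_{z^+}-p_{z^-})$. The vector $b$ is orthogonal to $y$. By~\eqref{eq:ind} it is also orthogonal to every edge of $P$, because $P$ avoids $z^+$ and $z^-$. So $b\perp\pi_Py$, and
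\[
\psi_P(z^+)-\psi_P(z^-)=(\psi^+-\psi^-)\,\|y\|_P^2>0 .
\]
This contradicts~\eqref{eq:order}.

\emph{Step 3: the cross term.} By Step 2 and $\sum_v r_v=0$, the sum $\sum_vr_v\psi(v)$ is a linear function of $r_s$ and $r_t$. So~\eqref{eq:lift} has the form $\sum_{v\in V}\mu_vr_v^2+2\nu r_sr_t$. Since $u\ne v'$, we have $\nu=\ip{p_s-p_u}{p_t-p_{v'}}$. The cycle that leaves $s$ along $P$ and returns from $t$ along $P'$ uses these two edges in the directions $s\to u$ and $t\to v'$. By (C), $\nu\le0$. A cycle formed by $su$, a path in $G_0$ from $u$ to $v'$, and the edges $v't$ and $ts$ uses them in the directions $s\to u$ and $v'\to t$. So $\nu\ge0$. Hence $\nu=0$, which proves~\eqref{eq:form} and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Statement (c) fails without 3-connectivity. The $m\ge4$ vectors from the center of a regular simplex to its vertices are equivalent to the incidence matrix of a cycle. Their Gram matrix is a graph Laplacian, and so are its Schur complements. Hence all inner products between distinct columns stay nonpositive under contraction, and~\eqref{eq:stable} holds. No two of these vectors are orthogonal, so they do not form a network dictionary.
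\end{remark}

\section{Problems with a single response}\label{sec:single}

We now fix one response and allow the loss to be tailored to it.

\subsection{Totally unimodular problems and minimum cuts}

\begin{theorem}\label{thm:TU}
Let $[A\ \,y]$ be totally unimodular, or more generally regular, with $y\neq0$ and with a connected matroid. Then $(A,y)$ is label-setting for some positive definite quadratic loss if and only if $[A\ \,y]$ is equivalent to $[D\ \ \mathbf 1_s-\mathbf 1_t]$, with $y$ corresponding to the last column, for some graph with incidence matrix $D$ and vertices $s,t$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:network}. For necessity, suppose that the matroid is not graphic. By Lemmas~\ref{lem:rounded} and~\ref{lem:unique}, some minor retaining $y$ is, up to scaling, one of the three pairs in Lemma~\ref{lem:cuts}. By Lemma~\ref{lem:basic}(i), $(A,y)$ is then label-setting for no inner product. So the matroid is graphic, and Lemma~\ref{lem:unique} gives the equivalence.
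\end{proof}

Connectedness loses nothing, since columns outside the component of $y$ occur in no minimal representation of $y$.

Let $K$ be a 2-connected graph with an edge $st$. In its cut dictionary, the representations of $a_{st}$ by the other columns are the differences of vertex potentials that drop by one from $s$ to $t$, up to a global sign. Minimizing $\sum w_e|x_e|$ over them is the minimum $s$--$t$ cut problem in $K-st$. By Whitney's criterion~\cite{oxley}, $M^*(K)$ is graphic exactly when $K$ is planar.

\begin{corollary}
This formulation of the minimum cut problem is label-setting for some positive definite quadratic loss if and only if $K$ is planar.
\end{corollary}

This is precisely the class for which Ford and Fulkerson~\cite{ford} reduced minimum cuts to shortest paths.

\subsection{Optimal transport on graphs}

Let $D$ be the incidence matrix of the complete graph on $V$. Every graph on $V$ is obtained from it by deleting columns. For $y\in\R^V$ with zero sum, minimizing $\sum w_e|x_e|$ subject to $Dx=y$ is the transport problem from the \emph{sources} ($y_v>0$) to the \emph{sinks} ($y_v<0$).

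\begin{theorem}\label{thm:transport}
Let $y\ne0$ have zero sum. Then $(D,y)$ is label-setting for some positive definite quadratic loss if and only if one of the following holds, possibly after replacing $y$ by $-y$:
\begin{itemize}
\item[(i)] $y$ has at most three nonzero entries;
\item[(ii)] one vertex is a source and all the others are sinks;
\item[(iii)] $|V|=4$ and $y$ is proportional to $(1,1,-1,-1)$, in some order.
\end{itemize}
\end{theorem}

\begin{proof}
Write the columns as $p_u-p_v$, and put $\psi_S(v)=\ip y{p_v}_S$ and $\psi=\psi_\emptyset$.

\emph{Necessity.} The function $\psi$ is not constant, since $\sum_vy_v\psi(v)=\|y\|^2$. We have
\begin{equation}\label{eq:down}
y(X)>0,\quad u\in X,\quad v\notin X\quad\Longrightarrow\quad\psi(u)\ge\psi(v),
\end{equation}
where $y(X)=\sum_{z\in X}y_z$. To see this, route $y$ on a spanning tree whose only edge leaving $X$ is $uv$, and apply Lemma~\ref{lem:basic}(ii). By~\eqref{eq:down}, sources maximize $\psi$ and sinks minimize it. If there are two sinks $t,t'$ and $y_v=0$, then $X=V-v-t$ gives $\psi(t')\ge\psi(v)$, so $v$ also minimizes $\psi$. The symmetric statement holds for two sources.

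Suppose that there are at least two sources and at least two sinks. Then $y$ has no zero entry. Let $Y$ be the total supply, and let $s$ and $t$ be a source and a sink of least magnitude. Let $X$ consist of $t$ and the sources other than $s$. Since $\psi(t)<\psi(s)$, \eqref{eq:down} gives $Y-y_s-|y_t|\le0$. As $y_s,|y_t|\le Y/2$, both equal $Y/2$, and (iii) holds.

It remains to exclude a single source $s$ together with at least three sinks and a zero entry. Put $b_v=p_s-p_v$. By the above, $\ip y{b_v}$ has the same value $\gamma>0$ for all $v\ne s$. After the edge $sv$ is contracted, one source and at least two sinks remain, so $\psi_{sv}$ is constant on $V-s-v$. By~\eqref{eq:schur}, $b_v\perp b_u-b_{u'}$ for all $u,u'\notin\{s,v\}$. Hence $\ip{b_u}{b_v}$ has a single value $\kappa$ for all distinct $u,v\ne s$. Since $y=\sum_{u\ne s}|y_u|b_u$,
\[
\gamma=\kappa Y+|y_v|\,(\|b_v\|^2-\kappa)\qquad\text{for all }v\ne s .
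\]
The zero entry gives $\gamma=\kappa Y$, so $\|b_v\|^2=\kappa$ at every sink. Then $\|b_v-b_{v'}\|=0$ for two sinks $v,v'$, which is impossible.

\emph{Sufficiency.} We verify~\eqref{eq:stable}. Two nonzero entries are covered by Lemma~\ref{lem:network}. When there is a single source $s$, let $X$ be its component in $(V,S)$ and put $b_v=p_s-p_v$ as before.

In case (ii), declare the $b_v$, $v\neq s$, orthogonal with $\|b_v\|^2=1/|y_v|$. Then $\pi_Sy=\sum_{v\notin X}|y_v|b_v$, so $\psi_S$ is the indicator of $X$ plus a constant. Since $X$ grows with $S$, \eqref{eq:stable} holds.

For three nonzero entries, normalize $y=\alpha_1b_1+\alpha_2b_2$ with $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=1$. Declare orthonormal the basis consisting of $y$, $b_1-b_2$, and the vectors $b_v-y$ for $v\notin\{s,1,2\}$. If $X$ contains both sinks, then $\pi_Sy=0$. Otherwise $\pi_Sy$ is a positive multiple of the shortest vector $g\perp\spn S$ with $\ip gy=1$. In terms of $\chi(v)=\ip g{b_v}$, this vector minimizes
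\[
(\chi(1)-\chi(2))^2+\sum_{v\notin\{s,1,2\}}(\chi(v)-1)^2
\]
among the functions that are constant on components, vanish on $X$, and satisfy $\alpha_1\chi(1)+\alpha_2\chi(2)=1$. If $X$ contains no sink, then $\chi=1$ outside $X$. If it contains only sink $1$, then $\chi=1/\alpha_2$ on the component of sink $2$, and $\chi=1$ on the other components outside $X$. The case of sink $2$ is symmetric. So $\chi(u)<\chi(v)$ only if $u$ is joined to $s$, or $v$ is joined to the only sink outside $X$. When $S$ grows, $u$ remains a minimizer or $v$ remains a maximizer, until the residual vanishes. This is~\eqref{eq:stable}.

In case (iii), use the standard inner product. Up to a constant, $\psi_T(v)$ is the mean of $y$ over the component of $v$. Checking the partitions of the four vertices shows that it is never smaller at a source than at a sink. If $S$ joins no source to a sink, then $\pi_Sy=y$, and~\eqref{eq:stable} follows. Otherwise the contraction by $S$ is a network dictionary whose response is zero or has two terminals, and Lemma~\ref{lem:network} applies.
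\end{proof}

\section{Conclusion}

The absence of removals that Dong, Taghvaei and Georgiou found in the shortest path lasso nearly characterizes that lasso. When every column is allowed as a response, the only other indecomposable example is the weighted median, and on a 3-connected graph the only freedom in the loss is a weight at each vertex. Two questions are left open here. We have no explicit description of the admissible losses, beyond~\eqref{eq:stable}, for graphs with 2-vertex cuts. We also have no classification for a single response and an arbitrary real matrix, where Theorem~\ref{thm:transport} shows that further examples occur.

\appendix[Proof of Lemma~\ref{lem:rounded}]

By Lemma~\ref{lem:tutte}, $M$ has a minor $N$ isomorphic to $M^*(K_5)$ or $M^*(K_{3,3})$. Assume that $o\notin N$. Any element of a connected matroid outside a connected minor can be deleted or contracted so that the result is connected and retains that minor~\cite[Sec.~4.3]{oxley}. We may therefore assume that $o$ is the only element of $M$ outside $N$.

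If $o$ is in series or in parallel with an element of $N$, exchanging the two gives the required minor. Otherwise $M$ is 3-connected~\cite[Sec.~8.2]{oxley}. It has at most eleven elements and is not graphic. A 3-connected regular matroid with fewer than twelve elements is graphic, cographic, or the matroid $R_{10}$~\cite{seymour80}. Contracting any element of $R_{10}$ gives $M^*(K_{3,3})$, so in that case we contract an element other than $o$.

Finally, let $M=M^*(K)$, where $K$ is simple and 3-connected. Then $K-o$ or $K/o$ is $K_5$ or $K_{3,3}$. Simplicity excludes $K-o=K_5$, and minimum degree three excludes $K/o=K_{3,3}$. If $K-o=K_{3,3}$, then $K=K'_{3,3}$ with $o$ as the added edge. If $K/o=K_5$, write $o=st$, where $s$ is adjacent to $1,2$ and $t$ is adjacent to $3,4$. Then $K$ contains a $K_{3,3}$ with sides $\{s,3,4\}$ and $\{t,1,2\}$, and this subgraph uses $o$. \hfill$\square$

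\begin{thebibliography}{99}

\bibitem{dijkstra} E.~W. Dijkstra, ``A note on two problems in connexion with graphs,'' \emph{Numer. Math.}, vol.~1, pp.~269--271, 1959.

\bibitem{nicholson} T.~A.~J. Nicholson, ``Finding the shortest route between two points in a network,'' \emph{Comput. J.}, vol.~9, pp.~275--280, 1966.

\bibitem{tibshirani} R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~58, pp.~267--288, 1996.

\bibitem{efron} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani, ``Least angle regression,'' \emph{Ann. Statist.}, vol.~32, pp.~407--499, 2004.

\bibitem{mairal} J.~Mairal and B.~Yu, ``Complexity analysis of the lasso regularization path,'' in \emph{Proc. ICML}, 2012, arXiv:1205.0079.

\bibitem{chin} H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng, ``Runtime guarantees for regression problems,'' in \emph{Proc. ITCS}, 2013, arXiv:1110.1358.

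\bibitem{dong} A.~Dong, A.~Taghvaei, and T.~T. Georgiou, ``Lasso formulation of the shortest path problem,'' arXiv:2005.09152, 2020.

\bibitem{dong2} A.~Dong, A.~Taghvaei, and T.~T. Georgiou, ``A lasso-alternative to Dijkstra's algorithm for identifying short paths in networks,'' arXiv:2511.22745, 2025.

\bibitem{edmonds} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{hastie} T.~Hastie, J.~Taylor, R.~Tibshirani, and G.~Walther, ``Forward stagewise regression and the monotone lasso,'' \emph{Electron. J. Stat.}, vol.~1, pp.~1--29, 2007.

\bibitem{duan} J.~Duan, C.~Soussen, D.~Brie, J.~Idier, and Y.-P. Wang, ``On LARS/homotopy equivalence conditions for over-determined LASSO,'' \emph{IEEE Signal Process. Lett.}, vol.~19, 2012.

\bibitem{donoho} D.~L. Donoho and Y.~Tsaig, ``Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, pp.~4789--4812, 2008.

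\bibitem{tutte} W.~T. Tutte, ``Matroids and graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~90, pp.~527--552, 1959.

\bibitem{duffin} R.~J. Duffin, ``Topology of series-parallel networks,'' \emph{J. Math. Anal. Appl.}, vol.~10, pp.~303--318, 1965.

\bibitem{seymour86} P.~D. Seymour, ``Adjacency in binary matroids,'' \emph{European J. Combin.}, vol.~7, pp.~171--176, 1986.

\bibitem{cordovil} R.~Cordovil and P.~Duchet, ``On sign-invariance graphs of uniform oriented matroids,'' \emph{Discrete Math.}, vol.~79, pp.~251--257, 1990.

\bibitem{hajja} A.~L. Edmonds, M.~Hajja, and H.~Martini, ``Orthocentric simplices and their centers,'' \emph{Results Math.}, vol.~47, pp.~266--295, 2005.

\bibitem{coxeter} H.~S.~M. Coxeter, ``Frieze patterns,'' \emph{Acta Arith.}, vol.~18, pp.~297--310, 1971.

\bibitem{imhof} H.-C. Im~Hof, ``Napier cycles and hyperbolic Coxeter groups,'' \emph{Bull. Soc. Math. Belg. S\'er. A}, vol.~42, pp.~523--545, 1990.

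\bibitem{oxley} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.

\bibitem{brylawski} T.~H. Brylawski and D.~Lucas, ``Uniquely representable combinatorial geometries,'' in \emph{Teorie Combinatorie (Rome, 1973)}. Accademia Nazionale dei Lincei, 1976, pp.~83--104.

\bibitem{seymour77} P.~D. Seymour, ``A note on the production of matroid minors,'' \emph{J. Combin. Theory Ser. B}, vol.~22, pp.~289--295, 1977.

\bibitem{diestel} R.~Diestel, \emph{Graph Theory}, 5th~ed. Springer, 2017.

\bibitem{ford} L.~R. Ford and D.~R. Fulkerson, ``Maximal flow through a network,'' \emph{Canad. J. Math.}, vol.~8, pp.~399--404, 1956.

\bibitem{seymour80} P.~D. Seymour, ``Decomposition of regular matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~28, pp.~305--359, 1980.

\end{thebibliography}
\end{document}
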